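# Random Ordering and Free Entry Make an AMM's Loss Share Independent of Block Time under Linear Price Impact

Claude

*Autonomous unpublished manuscript*

## Abstract

Zang, Wang and Zhang (2026) argue that liquidity providers (LPs) are compensated by *overrun* arbitrageurs, whose swaps execute after a rival has already corrected the pool price. We ask how much compensation overrun can deliver over time, when arbitrageurs are risk neutral, hold correct beliefs, and inherit the price left by the previous race.

Under linear price impact we prove three results. Let $\gamma$ be the swap fee and $\delta$ the price impact of a lone arbitrage that just covers gas. First, in every equilibrium of a race with one fixed-size order per trader and size-blind sequencing, LPs lose in expectation at least the share $\theta=\delta/(2\gamma+\delta)$ of realized loss-versus-rebalancing. Second, random ordering without reverts attains this floor exactly under free entry, for all block times and all square-integrable martingale prices, including prices that jump. Third, with constant gas and i.i.d. price increments that have a positive density and all moments, stationary mispricing in this race has a Pareto tail of index $1+1/\theta$.

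For the constant-product curve we prove an exact analogue of the floor. With orders restricted to the direction of the price gap, the race attains it up to an error that vanishes with the fee, gas relative to pool value, and per-block variance relative to the fee.

## 1 Introduction

An automated market maker (AMM) updates its quote only when someone trades with it. Arbitrageurs do the updating, and LPs pay them for it. The payment before fees is called loss-versus-rebalancing (LVR). Fees return part of it, and the rest is the main cost of supplying liquidity.

The leading theory ties this cost to the speed of the chain. If one arbitrageur corrects the pool in each block and gas is negligible, the share of LVR that LPs lose on a fast chain is proportional to the square root of the block time (Milionis, Moallemi and Roughgarden, 2023; Nezlobin and Tassy, 2025).

Zang, Wang and Zhang (2026), henceforth ZWZ, observe that a correction is often a race whose losers also trade. The losers pay fees and buy above the fair price, which benefits LPs. In the ZWZ race each entrant is equally likely to win, the opportunity has an exogenous law, and overrun is assumed to leave the price inside the no-arbitrage band.

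But overrun moves the price, and so helps to create the next opportunity. What LPs gain in one block they may hand back in the following one. **How much of LVR can overrun return to LPs once this feedback is counted?**

We first answer the question under the linear price impact of the ZWZ race (§4). Two incentive constraints, which hold for a wide class of sequencing rules and information structures, force LPs to lose at least the share

$$\theta=\frac{\delta}{2\gamma+\delta}.$$

A *lottery*, in which swaps are randomly ordered and never revert, attains this share under free entry. A larger gap attracts more orders but leaves their size unchanged, so each order splits LVR between gas and fees in the same proportion. Block times and price jumps drop out. LPs on a slow chain get the loss share that the single-arbitrageur model reaches only with continuous prices and infinitely fast blocks.

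We then show where block time reappears (§5). With constant gas and regular i.i.d. increments, mean mispricing beyond the no-trade band is proportional to the variance per block. The lottery also tends to reflect large gaps rather than close them. This produces a power-law tail, even from Gaussian shocks.

Finally, we treat the constant-product curve with stochastic volatility and varying gas (§6). The floor remains exact, and a lottery of gap-closing orders attains it approximately when frictions and per-block variance are small.

## 2 Literature Review

Milionis, Moallemi, Roughgarden and Zhang (2022) define LVR. Milionis, Moallemi and Roughgarden (2023) split it into fees and arbitrage profit under Poisson blocks, and show that with gas the fast-block loss is positive and consists of gas. We use their accounting, and $\theta$ is the value of that limit in our setting. Nezlobin and Tassy (2025) allow general block-time laws and find constant spacing asymptotically best. Bundi (2026) shows that jumps add a loss that faster blocks cannot remove. These models have one corrective swap per block. We bound the loss across race formats and give a format that meets the bound at every block time.

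Races without reverts are studied one block at a time by He, Yang and Zhou (2025), for two arbitrageurs bidding for priority, and by Capponi, Cartea and Drissi (2026), for privately informed traders. Johnson et al. (2023) and Canidio and Fritsch (2023) show that competition in a batch drives arbitrage profit toward zero. Our lottery uses the same force, since under linear impact a random position costs the batch price on average. Random ordering has also been proposed against sandwich attacks (Alpos et al., 2023).

Several of our tools are classical. Free entry fixes the scale of a firm (see Novshek, 1980), and we model entry as a Poisson game (Myerson, 1998). Stein (2009) shows that uncertainty about the number of arbitrageurs causes overshooting, and Nirei, Stachurski and Watanabe (2020) derive power laws from herding. Power tails for near-critical Markov chains are studied by Menshikov and Popov (1995) and Denisov, Korshunov and Wachtel (2013). To our knowledge, the general floor, its attainment at every block time, and the link between loss share and tail index are new.

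## 3 Institutional Background

**Centralized exchange (CEX).** The reference price $P_t$ is a martingale in a filtration that includes all race outcomes. Arbitrageurs trade at $P_t$ without cost.

**Automated market maker.** The pool price $Q_t$ starts at $P_0$ and changes only in blocks. These occur at finite stopping times $0=\tau_0<\tau_1<\tau_2<\cdots$, with block $i\ge1$ at $\tau_i$. The fee parameter is $\gamma>0$, and fees are paid out to LPs. A swap in block $i$ costs gas $g_i>0$, known before orders are sent. Gas may follow any such process, including the volatility-driven $g(v_t)$ of ZWZ. Only arbitrageurs move the pool price.

Write $\pi$ for a swap's profit at the CEX price, after the fee and before gas. The sum of $\pi$ over block $i$ is the LPs' loss net of fees. Let $L_i$ be its expectation given the information just before the block, and let $F_i$ be the corresponding expected fee income.

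**Races.** Fix a block with a finite expected number of executed swaps. The *typical swap* has the law

$$\hat{\mathbb E}f=\frac{\mathbb E\sum_{\text{swaps}}f}{\mathbb E\,\#\{\text{swaps}\}},$$

with both expectations conditional on pre-block information. Let $u>0$ be its size. Let $\partial_u\pi$ be the derivative of its profit in its own size, holding fixed the pool state that it meets.

**Definition 1 (Rational race).** A race is *rational* if no swaps occur, or if $u$ and $\pi$ are $\hat{\mathbb E}$-integrable and

$$\hat{\mathbb E}[\pi\mid u]\ge g,\qquad \hat{\mathbb E}[\partial_u\pi\mid u]\ge0. \tag{1}$$

**Lemma 1 (Equilibrium races are rational).** *Suppose that:*

- *Traders have a common prior and arbitrary private or correlated signals, and maximize expected profit in the current block.*
- *Each abstains or sends one order. It specifies a direction, a size, a bid, and a set of pool prices outside which it reverts.*
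- *An executed order pays at least $g$, and any other order pays at least $0$.*
- *An order's size affects neither its payment, nor its position, nor what executes before it.*

*Then every Bayes–Nash equilibrium with the integrability above is rational.*

The lemma covers first-come-first-served sequencing, priority auctions, latency races and slippage guards. All proofs are in the appendix.

**The lottery.** Orders execute in uniformly random order. There are no bids or reverts, and the block producer cannot censor or reorder. Under *free entry*, orders form a Poisson process whose intensity has finite mass and finite first moment. The intensity is an *equilibrium* if, against rivals drawn from this process, each order in use has expected profit $g$ and no order has more. By Mecke's formula (Last and Penrose, 2017), the typical swap faces rivals with this same law. Lottery equilibria are therefore rational.

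## 4 Baseline Model

**Market and price impact.** Let $k$ be the pool's depth, which ZWZ write as $K^\beta$. A purchase of $ku$ tokens raises $Q$ by $u$ and pays the fee $k\gamma u$. At gap $z=P-Q$ it earns

$$\pi=k\left(uz-\tfrac12u^2-\gamma u\right). \tag{2}$$

Sales are symmetric. Put

$$\delta=\sqrt{2g/k},\qquad b=\gamma+\delta,\qquad \theta=\frac{\delta}{2\gamma+\delta}.$$

A lone arbitrageur breaks even at $|z|=b$, with a swap of size $\delta$. We write $\theta_i$ when gas is $g_i$.

Assume that $P$, stopped at any $\tau_n$, is a square-integrable martingale. Define

$$\mathrm{LVR}_n=\tfrac k2\,\mathbb E(P_{\tau_n}-P_0)^2 .$$

Let $G_n$ be the value of $kz^2/2$ after block $n$. This is LVR that is still in the pool, so we call $\mathrm{LVR}_n-\mathbb EG_n$ *realized LVR*.

### 4.1 Arbitrageurs' Entry Problem

**Proposition 1 (Lottery equilibrium).** *At gap $z$ the lottery has a unique equilibrium. Every order has size $\delta$ and the direction of the gap, and the number of orders is Poisson with mean*

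$$\nu(z)=2(|z|-b)_+/\delta .$$

*No finite bundle of buy and sell orders has positive expected profit after gas.*

Thus neither splitting nor sandwiching pays. A forward-looking trader cannot gain either, since every deviation earns at most zero in every state.

For $z>b$, the expected gap after the block is $2b-z$. On average the race reflects the gap across the edge of the band. When $z>3b$ the reflection lands beyond the opposite edge, so equilibrium overrun does not stay inside the band.

### 4.2 LP Losses under Overrun

**Theorem 1 (Floor on the loss share).** *In the baseline model, every rational race satisfies*

$$L_i\ge\theta_i(L_i+F_i).$$

*If swaps occur with positive probability, equality holds exactly when the typical swap has size $\delta$ almost surely and expected profit $g$.*

A small swap must earn a high margin to cover gas. A large swap must also earn a high margin, or its sender would shrink it. The margin per token can be lowest at size $\delta$, while the fee per token is constant.

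**Theorem 2 (Block-time invariance).** *In the baseline model, for any block times, any gas process and every $n$, the lottery equilibrium satisfies*

$$\mathbb E\sum_{i\le n}\frac{L_i}{\theta_i}=\mathrm{LVR}_n-\mathbb EG_n . \tag{3}$$

*Every sequence of rational races satisfies (3) with $\ge$ in place of equality. In particular, with constant gas the lottery's expected loss is exactly $\theta$ times realized LVR, and no rational races give a smaller share.*

The theorem permits stochastic volatility, jumps, and block times that depend on the price path. Under the lottery, LPs' expected loss equals expected gas spending, and their loss share vanishes like $\sqrt g$ as gas becomes cheap. Under no rational race does overrun make arbitrage profitable for LPs.

## 5 Long-Run Implications: Block Time, Mispricing, and Liquidity

### 5.1 Stationary Mispricing

**Theorem 3 (Long-run loss and Pareto tail).** *Consider the baseline lottery with constant gas. Suppose that the increments $P_{\tau_i}-P_{\tau_{i-1}}$ are identically distributed and independent of the past, with mean $0$, variance $s^2$, an everywhere positive density, and all moments finite. Then the pre-block gap has a unique stationary law. If $Z$ has this law, then:*

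1. *(Loss share.)* $\ \mathbb E\sum_{i\le n}L_i\big/\mathrm{LVR}_n\to\theta$.
2. *(Mean excess gap.)* $\ \mathbb E(|Z|-b)_+=\dfrac{s^2}{2(2\gamma+\delta)}$.
3. *(Tail.) For some $c_0\in(0,\infty)$, as $x\to\infty$,*
$$\mathbb P(|Z|>x)\sim c_0\,x^{-\alpha},\qquad \alpha=2+\frac{2\gamma}{\delta}=1+\frac1\theta .$$

The hypotheses include Brownian prices with fixed slots or independent Poisson blocks.

The race itself creates the tail. A large gap $x$ typically changes sign in each block and shrinks by only about $2b$ on average. Meanwhile the random number of entrants adds variance of about $2\delta x$. The ratio of these two effects sets the index, which depends on neither volatility nor block time. Cheaper gas both lowers the loss share and raises the tail index.

The table compares the lottery with a single arbitrageur under Poisson blocks (Remark A.1). It uses daily volatility of 5%, $\gamma=5$ basis points (bp) and $\delta=1$ bp, which corresponds to gas of 0.25 dollars in a constant-product pool worth 200 million dollars.

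| Mean block time | Loss share, single arbitrageur | Loss share, lottery | Mean excess gap, lottery |
|---|---|---|---|
| 12 s | 46% | 9% | 1.58 bp |
| 2 s | 27% | 9% | 0.26 bp |
| 0.25 s | 15% | 9% | 0.03 bp |

### 5.2 Optimal Liquidity Provision

With Brownian prices of variance rate $v$ and fixed or Poisson blocks, Theorem 3 gives the long-run loss rate $\theta kv/2$. Following ZWZ, add noise traders who pay fees without affecting the gap. Their fee formula has the form $A_Nk\,e^{-g/(\sigma_N^2k)}$, with constants $A_N,\sigma_N>0$.

**Proposition 2 (No hump under the lottery).** *Let gas $g(v)$ be nondecreasing, and let the capital cost $\mathcal C(k)$ not depend on $v$. Suppose that a risk-neutral LP chooses $k>0$ to maximize*

$$A_Nk\,e^{-g(v)/(\sigma_N^2k)}-\tfrac12\theta kv-\mathcal C(k).$$

*Then every selection of maximizers is nonincreasing in $v$.*

This does not contradict the hump-shape theorem of ZWZ, which assumes a rising region and allows subjective beliefs. It shows that overrun does not supply that region in a free-entry lottery with correct beliefs and a risk-neutral LP.

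## 6 Extended Model: Constant Product, Stochastic Volatility, and Varying Gas

Let $R_AR_B=K$, $Q=R_B/R_A$, and now $z=\log(P/Q)$. Orders specify their input. The fee is the fraction $e^\gamma-1$ of the amount added to the pool, as in Milionis, Moallemi and Roughgarden (2023). Put

$$S=\sqrt{KP},\qquad \Lambda=e^{\gamma/2}S,\qquad \varphi=1-e^{-\gamma}.$$

Measure the input token in units of its reserve at the relevant edge of the fee band. This unit is $\sqrt{KPe^{-\gamma}}$ for $B$ and $\sqrt{Ke^{-\gamma}/P}$ for $A$. In either direction, a swap that raises the input reserve from $r$ to $r+u$ has

$$\pi=\Lambda\left(\frac{u}{r(r+u)}-u\right),\qquad \text{fee}=\varphi\Lambda u. \tag{4}$$

Define relative gas $\varepsilon$, the break-even size $u_*\in(0,1)$, and the loss share by

$$\varepsilon=\frac g\Lambda=\frac{u_*^2}{1-u_*},\qquad \theta=\frac{\varepsilon}{\varepsilon+\varphi u_*}.$$

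For small frictions this is the baseline share with $\delta\approx2u_*$.

The price follows $dP_t/P_t=\sqrt{v_t}\,dB_t$ with adapted variance $v_t$. The accounting quantities are

$$G=PR_A+R_B-2S,\qquad \mathrm{LVR}_n=\mathbb E\int_0^{\tau_n}\tfrac14v_tS_t\,dt .$$

As in the ZWZ race, lottery orders in this section must be in the direction of the pre-block gap. Unlike in §4, this is an assumption.

**Theorem 4 (Constant-product pools).**

1. *(Floor.) Every rational race, with orders in either direction, satisfies $L_i\ge\theta_i(L_i+F_i)$.*
2. *(Existence.) The lottery has an equilibrium in every state.*
3. *(Near-invariance.) There are absolute constants $c,C>0$ with the following property. Suppose that almost surely, for all $i$,*
$$\int_{\tau_{i-1}}^{\tau_i}v_t\,dt\le s^2,\qquad u_{*,i}\le\bar u,\qquad \theta_i\le\bar\theta\le1,$$
*and that $\eta:=\gamma+\bar u+s^2/\gamma\le c$. Put $\kappa=\min\{1,c/\bar\theta\}$. Then for any lottery equilibria and every $n$,*
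$$0\le\mathbb E\sum_{i\le n}\frac{L_i}{\theta_i}-\big(\mathrm{LVR}_n-\mathbb EG_n\big)\le C\eta^{\kappa}\,\mathrm{LVR}_n .$$

The relative error is uniform in the horizon. It is $O(\eta)$ when $\bar\theta\le c$, and it tends to zero with $\eta$ in every case.

When $\delta\le\gamma$, a single arbitrageur under Poisson blocks comes near the floor only if $s\ll\delta$ (Remark A.1). With small frictions, the lottery needs only $s\ll\sqrt\gamma$. For the parameters of the table, these scales are 1 bp and about 220 bp.

## 7 Conclusion

Under linear price impact and constant gas, rational arbitrage returns at most the share $2\gamma/(2\gamma+\delta)$ of realized LVR to LPs. A free-entry lottery returns exactly that share at every block time. Block time then governs the accuracy of the pool price, whose tail index under the assumptions of Theorem 3 is fixed by the loss share. The floor extends exactly to constant-product pools, and its attainment extends approximately.

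The lottery is a design benchmark and does not describe chains that sell priority. It needs uncensored random ordering, many potential entrants, and a gas price that does not react to the current block's entry. Relaxing these requirements is a natural next step.

## Appendix A: Remarks and Proofs

### A.1 Remark: The Single-Arbitrageur Benchmark

With Brownian prices and Poisson blocks, increments are Laplace with scale $\ell=s/\sqrt2$. A single arbitrageur leaves the gap in $[-b,b]$. Given a trade, its size is therefore $u=\delta+E$, where $E$ is exponential with mean $\ell$. The profit is $ku^2/2$ and the fee is $k\gamma u$. The loss share is

$$\frac{\delta'}{2\gamma+\delta'},\qquad \delta'=\frac{\mathbb Eu^2}{\mathbb Eu}=\delta+\ell+\frac{\ell^2}{\delta+\ell}.$$

At $\delta=0$ this is the formula of Milionis, Moallemi and Roughgarden (2023). As $\ell\to0$ it tends to $\theta$.

### A.2 Proof of Lemma 1

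Condition on a trader's information and chosen order, and let $E$ be the event that the order executes. Abstaining earns zero, so $\mathbb E[(\pi-g)\mathbf 1_E]\ge0$.

Reducing the size from $u$ to $u-t$ changes neither $E$, nor the payment, nor the state that the order meets. Hence $\mathbb E[(\pi(u)-\pi(u-t))\mathbf 1_E]/t\ge0$. Profit is concave in size and vanishes at $0$. The difference quotient is thus at most $\pi(u)/u$ and decreases to $\partial_u\pi$ as $t\downarrow0$. Monotone convergence gives $\mathbb E[\partial_u\pi\,\mathbf 1_E]\ge0$.

The trader knows $u$, so both inequalities may be multiplied by any nonnegative function of $u$. Taking expectations and summing over traders gives (1). ∎

### A.3 Proof of Proposition 1

Give sales negative size, and let $I$ be the expected total signed size of the rival orders. Each rival precedes a given order with probability $1/2$. By (2), an order of signed size $u$ has expected profit

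$$k\left(u(z-I/2)-\tfrac12u^2-\gamma|u|\right).$$

The maximum is $\frac k2(|z-I/2|-\gamma)_+^2$. It equals $g$ exactly when $|z-I/2|=b$, and the unique maximizer is then $\delta\,\mathrm{sgn}(z-I/2)$.

It follows that zero intensity is an equilibrium exactly when $|z|\le b$. An intensity of mass $\nu>0$ is an equilibrium exactly when it is concentrated on one point $\sigma\delta$, with $\sigma=\pm1$, and $z=\sigma(b+\nu\delta/2)$. This proves existence, uniqueness and the formula for $\nu$.

Now take a bundle $u_1,\dots,u_m$ with sum $U$. In any ordering, the impact of these orders on one another costs $k\sum_{j<l}u_ju_l$. The bundle's expected profit after gas is

$$k\Big(U(z-I/2)-\tfrac12U^2-\gamma\sum_j|u_j|\Big)-mg\le g-mg\le0. \qquad ∎$$

### A.4 Proofs of Theorems 1 and 2

By (2), a swap in either direction satisfies $\pi=\frac k2u^2+u\,\partial_u\pi$. Since $g=k\delta^2/2$, condition (1) gives

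$$\hat{\mathbb E}[\pi\mid u]\ge\tfrac k2\max\{\delta^2,u^2\}\ge\tfrac k2\delta u .$$

The last inequality is strict unless $u=\delta$. The fee is $k\gamma u$, so $L_i\ge\frac{\delta}{2\gamma}F_i$. This rearranges to Theorem 1, with the stated case of equality.

By (2) again, each swap lowers $kz^2/2$ by its profit plus its fee. Block $i$ therefore lowers its conditional expectation by $L_i+F_i\ge0$. Between blocks $i-1$ and $i$, the martingale property raises its expectation by $\frac k2\mathbb E(P_{\tau_i}-P_{\tau_{i-1}})^2$. All terms are finite by induction. Summing gives

$$\mathbb E\sum_{i\le n}(L_i+F_i)=\mathrm{LVR}_n-\mathbb EG_n. \tag{5}$$

Theorem 1 gives $L_i/\theta_i\ge L_i+F_i$, with equality in the lottery by Proposition 1. ∎

### A.5 Proof of Theorem 3

We use two classical facts about the transform $\int e^{-wt}\,dA(t)$ of a nondecreasing function $A$ that vanishes for $t<0$.

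- **Landau's theorem** (Widder, 1941, Ch. II): a finite abscissa of convergence is a singular point of the transform.
- **The Wiener–Ikehara theorem** (Korevaar, 2004, Ch. III): if the transform converges for $\operatorname{Re}w>1$, and its difference from $a/(w-1)$ extends continuously to $\operatorname{Re}w\ge1$, then $e^{-t}A(t)\to a$.

**Step 1: The stationary law.** From gap $z$, the next pre-block gap is

$$Z'=z-\mathrm{sgn}(z)\,\delta N+\xi,$$

where $N$ is Poisson with mean $\nu(z)$ and $\xi$ is an independent price increment. Proposition 1 gives $L+F=k(2\gamma+\delta)(|z|-b)_+$. Hence

$$\mathbb E[Z'^2\mid z]-z^2=s^2-2(2\gamma+\delta)(|z|-b)_+, \tag{6}$$

and, by (5), the pre-block gaps $Z_i$ satisfy

$$\frac1n\sum_{i\le n}\mathbb E(|Z_i|-b)_+\le\frac{s^2}{2(2\gamma+\delta)}. \tag{7}$$

The averaged laws of $Z_1,\dots,Z_n$ are therefore tight. The transition kernel is weakly continuous in $z$, so their limit points are stationary. It also has an everywhere positive density, so the stationary law is unique and has unbounded support. The averaged laws converge weakly to it.

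**Step 2: The drift of complex powers.** Put $X=\max\{|z|,1\}$ and $X'=\max\{|Z'|,1\}$. For $p\in\mathbb C$, define $R_p$ by

$$\mathbb E[X'^{\,p+1}\mid z]-X^{p+1}=\delta(p+1)(p-\alpha)X^p+R_p(z). \tag{8}$$

For each $z$, the function $R_p(z)$ is entire in $p$. We claim that $|R_p(z)|\le CX^{\operatorname{Re}p-1/2}$, uniformly in $z$ and locally uniformly in $p$.

For bounded $z$ this holds because $N$ and $\xi$ have all moments. For large $x=|z|$, write $|Z'|=|x+W|$ with $W=\delta N-2x-\mathrm{sgn}(z)\xi$. Then

$$\mathbb EW=-2b,\qquad \mathbb EW^2=2\delta x+O(1),\qquad \mathbb E|W|^j=O(x^{j/2})\ \text{ for every } j\ge1.$$

By the last bound, the event $|W|>x/2$ contributes less than any negative power of $x$ to all the expectations involved. On its complement, expand $(x+W)^{p+1}$ to second order. The left side of (8) becomes

$$-2b(p+1)x^p+\delta(p+1)p\,x^p+O(x^{\operatorname{Re}p-1/2}).$$

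Since $2b=\alpha\delta$, the claim follows.

**Step 3: Some moment is infinite.** Let $M(p)=\mathbb EX^p$ under the stationary law, and let $p_0=\sup\{p\ge0:M(p)<\infty\}$.

Fix a real $p>\alpha$. By Step 2, the left side of (8) is positive whenever $X\ge x_0$, for some $x_0$. By Jensen's inequality, $(X^{p+1}-x_0^{p+1})_+$ then has nonnegative drift everywhere and positive drift on $\{X\ge x_0\}$. This event has positive stationary probability, so stationarity rules out $M(p+1)<\infty$. Hence $p_0<\infty$.

**Step 4: The pole.** For $\operatorname{Re}p<p_0-1$, taking stationary expectations in (8) gives

$$\delta(p+1)(\alpha-p)M(p)=\mathbb ER_p(Z).$$

By Step 2 the right side is analytic for $\operatorname{Re}p<p_0+\frac12$. The identity thus continues $M$ meromorphically to that half-plane. Its only possible singularity with $\operatorname{Re}p\ge0$ is a simple pole at $\alpha$.

By Landau's theorem, $M$ is singular at $p_0$. Therefore $p_0=\alpha$ and the pole is present: $M(p)\sim a/(\alpha-p)$ as $p\uparrow\alpha$, with $a>0$.

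**Step 5: The tail.** The function $A(t)=\mathbb E[X^{\alpha+1};X\le e^t]$ has transform $M(\alpha+1-w)$. The Wiener–Ikehara theorem gives $A(t)\sim ae^t$. Integrating by parts,

$$\mathbb P(X>x)=-\frac{A(\log x)}{x^{\alpha+1}}+(\alpha+1)\int_{\log x}^\infty e^{-(\alpha+1)t}A(t)\,dt\sim\frac a\alpha\,x^{-\alpha}.$$

This proves part 3.

Since $\alpha>2$, we have $\mathbb EZ^2<\infty$, and taking stationary expectations in (6) proves part 2. By weak convergence, the lower limit of the left side of (7) is at least $\mathbb E(|Z|-b)_+$, which equals the right side. So (7) becomes an equality in the limit. Since $\mathrm{LVR}_n=kns^2/2$, this is part 1. ∎

### A.6 Proof of Proposition 2

Put $t=g(v)/(\sigma_N^2k)$, and note that $\theta=1/(1+\gamma\sqrt{2k/g(v)})$. The $k$-derivative of the first two terms of the objective is

$$A_N(1+t)e^{-t}-\tfrac14v\,\theta(1+\theta).$$

Both $t$ and $\theta$ are nondecreasing in $v$, and $(1+t)e^{-t}$ decreases in $t$. The derivative is therefore strictly decreasing in $v$.

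Let $v<v'$ and $k<k'$. If $k'$ is at least as good as $k$ at $v'$, then it is strictly better at $v$. So $k$ cannot be optimal at $v$ while $k'$ is optimal at $v'$. ∎

### A.7 Proof of Theorem 4, Parts 1 and 2

**Floor.** Put $\omega=(r+u)^{-2}\in(0,u^{-2})$. By (4),

$$\partial_u\pi=\Lambda(\omega-1),\qquad \pi=\Lambda u\left(\frac{\omega}{1-u\sqrt\omega}-1\right).$$

Rationality gives $\hat{\mathbb E}[\omega\mid u]\ge1$, which forces $u<1$. The function $\omega/(1-u\sqrt\omega)=\sum_{j\ge0}u^j\omega^{1+j/2}$ is increasing and convex in $\omega$. By Jensen's inequality,

$$\hat{\mathbb E}[\pi\mid u]\ge\Lambda\frac{u^2}{1-u}. \tag{9}$$

Use (9) when $u\ge u_*$, and use $\hat{\mathbb E}[\pi\mid u]\ge\Lambda\varepsilon$ when $u<u_*$. In both cases $\hat{\mathbb E}[\pi\mid u]\ge\Lambda\varepsilon u/u_*$. Hence $L\ge\varepsilon F/(\varphi u_*)$, which is part 1.

**Existence.** From now on, $r=e^{-(|z|-\gamma)/2}$ denotes the pre-block input reserve. Put $h(x)=x+1/x-2$. A swap from $x$ to $x'$ earns $\Lambda(h(x)-h(x'))$. A lone order can thus earn at most $\Lambda h(r)$ if $r<1$, with the maximum attained, and nothing positive otherwise. Since $h(1-u_*)=\varepsilon$, zero intensity is an equilibrium exactly when $r\ge1-u_*$.

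Expected profit is strictly concave in an order's size, so an equilibrium of mass $\nu>0$ uses a single size $u$. Write $r_j=r+ju$. Let $N$ be Poisson with mean $\nu$, and let $J$, the number of rivals ahead of an order, be uniform on $\{0,\dots,N\}$. The equilibrium conditions are

$$\mathbb E\,r_{J+1}^{-2}=1,\qquad \Pi:=\mathbb E\frac{u}{r_Jr_{J+1}}-u=\varepsilon. \tag{10}$$

For any $\nu$ and $u$, profits telescope, so Mecke's formula gives

$$\nu\Pi=h(r)-\mathbb Eh(r_N). \tag{11}$$

Let $r<1-u_*$. For each $\nu\ge0$, the expression $\mathbb E\,r_{J+1}^{-2}$ is strictly decreasing in $u$, exceeds $1$ at $u=0$, and is at most $1$ at $u=1-r$. It is jointly continuous, so it equals $1$ at a unique $u(\nu)$ that is continuous in $\nu$. Along this curve $\Pi$ is continuous and equals $h(r)>\varepsilon$ at $\nu=0$. By (11) it is at most $h(r)/\nu$. Some $\nu>0$ therefore solves (10). ∎

### A.8 One-Block Estimates

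Here and in A.9, $C$ denotes an absolute constant that may change from line to line. Put

$$H=2\cosh(z/2)-2,\qquad Y=e^{|z|/2}-1,\qquad Y_*=\frac{e^{\gamma/2}}{1-u_*}-1 .$$

Then $G=SH$ and $H=Y^2/(1+Y)$. Let $H'$ be the post-block value of $H$. Each swap lowers $G$ by its profit plus its fee, so

$$d:=(L+F)/S=H-\mathbb EH'\in[0,H].$$

**Lemma 2.** *If $\gamma\le1$ and $u_*\le1/4$, every lottery equilibrium satisfies the following bounds, with $C_1$ an absolute constant:*

- *(a)* $\ L/\theta\le(1+\sqrt H)(L+F)$;
- *(b)* $\ d\ge\varphi\,(Y-Y_*)_+$;
- *(c)* $\ \operatorname{Var}H'\le C_1\theta\,d\,\min\{H,1\}$.

*Proof.* If $\nu=0$, then $r\ge1-u_*$, so $Y\le Y_*$ and all three bounds are trivial. Let $\nu>0$. Then $r<1$ and $\varepsilon\le h(r)\le H$. By (9), $u\le u_*\le\sqrt\varepsilon$. Also $L=\nu\Lambda\varepsilon$ and $F=\nu\Lambda\varphi u$.

(a) Combining the two conditions in (10),

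$$\varepsilon=u^2\,\mathbb E\frac1{r_Jr_{J+1}^2}\le\frac{u^2}r .$$

Hence $u_*/u\le r^{-1/2}\le e^{|z|/4}\le1+\sqrt H$. Finally, $L/\theta=\nu\Lambda(\varepsilon+\varphi u_*)\le(u_*/u)(L+F)$.

(b) Since $J\le N$, the Cauchy–Schwarz inequality and (10) give

$$\mathbb E\frac1{r_N}\le\mathbb E\frac1{r_{J+1}}+\mathbb E\frac u{r_Jr_{J+1}}\le1+u+\varepsilon\le\frac1{1-u_*}.$$

Then (11) gives

$$\nu(\varepsilon+u)=\frac1r-\mathbb E\frac1{r_N}\ge\frac1r-\frac1{1-u_*}. \tag{12}$$

Multiply by $\varphi e^{\gamma/2}$ and use $d\ge\varphi e^{\gamma/2}\nu(\varepsilon+u)$.

(c) Adding one order to a block of $N$ orders lowers $H'$ by $e^{\gamma/2}u(w-1+\varphi)$, where $w=1/(r_Nr_{N+1})$. The Poisson Poincaré inequality (Last and Penrose, 2017) states that $\operatorname{Var}f(N)\le\nu\,\mathbb E(f(N+1)-f(N))^2$. Thus

$$\operatorname{Var}H'\le e^\gamma\nu u^2\,\mathbb E(w-1+\varphi)^2 .$$

The ratio $u^2/(\varepsilon+\varphi u)$ increases in $u$ and is at most $\theta$ at $u_*$. Hence $\nu u^2\le\theta d$. It remains to show that $\mathbb E(w-1+\varphi)^2\le C\min\{H,1\}$.

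*Case $r\ge1/2$.* Here $H\le C$. We have $|w-r_N^{-2}|\le8u$, and $(x^{-2}-1)^2\le18h(x)$ for $x\ge1/2$. By (11), $\mathbb Eh(r_N)\le h(r)\le H$. Also $u^2\le\varepsilon\le H$ and $\varphi^2\le\gamma^2\le z^2\le4H$. The expectation is therefore at most $CH$.

*Case $r<1/2$.* Here $H\ge1/2$, so it suffices to bound $\mathbb Ew^2$. The right side of (12) is at least $1/(3r)$, and $\varepsilon+u\le1/3$. So $\nu\ge1/r$. Jensen's inequality in (10), with $\mathbb EJ=\nu/2$, gives $\nu u/2\ge1-r-u\ge1/4$. The Chernoff bound $\mathbb P(N\le\nu/2)\le e^{-\nu/8}$ now yields

$$\mathbb Ew^2\le\mathbb E\,r_N^{-4}\le r^{-4}e^{-1/(8r)}+4^4\le C. \qquad ∎$$

### A.9 Proof of Theorem 4, Part 3

Take $c\le\min\{1/4,1/C_1\}$ and put $a=\kappa/2$. Then $0<a\le1/2$ and $aC_1\theta_i\le1/2$. Let $S_i,H_i,d_i$ denote pre-block values, and define

$$T=\mathbb E\sum_{i\le n}S_id_i\,(H_i+H_i^a).$$

Between blocks, $PR_A+R_B$ is a martingale and $2S$ has drift $-vS/4$, so (5) holds. Part 1 then gives the lower bound. By Lemma 2(a) and $\sqrt H\le H+H^a$, the difference to be bounded is at most $T$. We show that $T\le C\eta^\kappa\,\mathrm{LVR}_n$.

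**Step 1: A function that falls at blocks.** For $t\in(0,1]$ and $x\ge0$, concavity gives $x^t\le1+t(x-1)$. Multiplying by $x$,

$$x^{1+t}\le1+(1+t)(x-1)+t(x-1)^2 .$$

No trade occurs at $H=0$. For $H>0$, apply the inequality with $x=H'/H$, and use $d\le H$ and Lemma 2(c):

$$H^{1+t}-\mathbb EH'^{\,1+t}\ge dH^t-t\,C_1\theta\,d\,H^{t-1}\min\{H,1\}.$$

For $t=a$ the right side is at least $dH^a/2$. For $t=1$ it is at least $d(H-C_1H^a)$. Consequently

$$\psi=H^2+(2C_1+2)H^{1+a}$$

falls in conditional expectation by at least $d(H+H^a)$ in each block.

**Step 2: Growth between blocks.** We have $dz=-\frac v2dt+\sqrt v\,dB$ and $dS/S=-\frac v8dt+\frac12\sqrt v\,dB$. For $f\in C^2$, the drift of $Sf(z)$ is therefore $vS(f''/2-f/8)$. For $f=H^p$ with $p>1$ it equals

$$vS\left(\frac{p(2p-1)}4H^{p-1}+\frac{p^2-1}8H^p\right).$$

So the drift of $S\psi$ is at most $CvS(H^a+H^2)$.

The integrated variance between blocks is at most $s^2$. The maxima of $P_t/P_{\tau_{i-1}}$ and its reciprocal over that interval thus have bounded conditional moments of every order. Over the interval, $S(1+\psi)$ grows by at most a constant times a fixed power of these maxima. With Step 1, induction on $i$ shows that all the expectations here are finite and that the local martingales are martingales. Since $\psi$ starts at $0$ and stays nonnegative,

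$$T\le C\,\mathbb E\int_0^{\tau_n}vS\,(H^a+H^2)\,dt<\infty. \tag{13}$$

**Step 3: Large gaps are controlled by the next block.** Fix $y\in(0,1]$ and put

$$\Xi=y^{\kappa-1}(Y-y)_++(Y-y)_+^2 .$$

Since $H\le Y^2$ and $Y^\kappa$ is concave in $Y$, we have $H^a+H^2\le3y^\kappa+2\Xi$.

With reserves fixed,

$$S(Y-y)_+=\big(\max\{PR_A,R_B\}-(1+y)S\big)_+$$

is convex in $P$, because $S$ is concave in $P$. The function $S(Y-y)_+^2$ is also convex in $P$, being the square of a nonnegative convex function divided by a positive concave one. Hence $S\Xi$ is a submartingale between blocks, and

$$\mathbb E\int_{\tau_{i-1}}^{\tau_i}vS\,\Xi\,dt\le\mathbb E\Big[S_i\Xi_i\int_{\tau_{i-1}}^{\tau_i}v\,dt\Big]\le s^2\,\mathbb E[S_i\Xi_i].$$

**Step 4: Closing the estimate.** Suppose that $y\ge2Y_*$ in every block. On $\{Y>y\}$, Lemma 2(b) and $\varphi\ge\gamma/2$ give $d\ge\gamma Y/4$.

On the same set, $H+H^a\ge(Y+y^\kappa)/4$. For $Y\ge1$ this follows from $H\ge Y/2$. For $y<Y<1$ it follows from $H^a\ge Y^\kappa/2$. Therefore, in every state,

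$$\Xi\le\frac Yy\,(y^\kappa+Y)\,\mathbf 1_{\{Y>y\}}\le\frac{16}{\gamma y}\,d\,(H+H^a).$$

Substituting into (13) gives, for an absolute constant $C_2$,

$$T\le Cy^\kappa\,\mathrm{LVR}_n+C_2\frac{s^2}{\gamma y}\,T .$$

Since $Y_*\le C(\gamma+\bar u)$, we can choose an absolute $C_3\ge\max\{1,2C_2\}$ such that $y=C_3\eta$ satisfies $y\ge2Y_*$. Taking also $c\le1/C_3$ ensures $y\le1$. None of the constants $C_1,C_2,C_3$ depends on $c$ or $\kappa$.

The last term is now at most $T/2$. As $T$ is finite, $T\le C\eta^\kappa\,\mathrm{LVR}_n$. ∎
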